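\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\LS}{C_{\mathrm{LS}}}
\newcommand{\SG}{C_{\mathrm{SG}}}
\newcommand{\ED}{C_{\mathrm{ED}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Logarithmic Sobolev for Several Species]{Logarithmic Sobolev Inequality for the Zero Range Process with Several Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider symmetric zero range processes with finitely many interacting species, product invariant measures, and Lipschitz rates of linear growth. For homogeneous rates, we prove that the logarithmic Sobolev constant on a cube of side $N$ is $O(N^2)$, uniformly in the particle numbers, if and only if the hydrodynamic diffusion matrix has eigenvalues bounded away from zero. Sufficiency extends to inhomogeneous rates, arbitrary graphs and any number of colours. Under a stronger monotonicity condition, every particle may also follow its own reversible random walk with its own invariant measure.
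\end{abstract}

\maketitle

\section{Introduction}

Let a Markov process be reversible for a measure $\nu$, with Dirichlet form $D$. Its speed of convergence to equilibrium is commonly measured by the best constants in the three inequalities
\begin{equation}\label{three}
\Var_\nu[f]\le \SG\,D(f),\qquad H(f|\nu)\le \ED\,D(f,\log f),\qquad H(f|\nu)\le \LS\,D(\sqrt f).
\end{equation}
These are the Poincar\'e, entropy dissipation and logarithmic Sobolev inequalities. The last implies the other two \cite{DS}. For a conservative particle system on a cube of side $N$, one hopes for constants of order $N^2$ which do not depend on the conserved quantities. Such bounds are a standard input in the study of hydrodynamic fluctuations.

For the zero range process with one species, the usual assumptions on the jump rate $c$ are that it is Lipschitz and weakly monotone:
\begin{equation}\tag{M}
\inf_k\,\{c(k+k_0)-c(k)\}>0\quad\text{for some }k_0.
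\end{equation}
Under these assumptions, the order $N^2$ was obtained for $\SG$ by Landim, Sethuraman and Varadhan \cite{LSV}, and for $\LS$ by Dai Pra and Posta \cite{DPP}. Jankowski \cite{J1} extended both results to rates which depend on the site, the second under an additional local limit condition (E). Entropy dissipation on the complete graph is treated in \cite{CP,HS2}. General graphs are considered in \cite{HS1} for $\SG$, and in \cite{STY} for $\LS$, with a logarithmic loss in the case of the cube.

Much less is known when there are several conserved quantities. The motivation of \cite{J1} was the process with colours. If all colours but one are frozen, the remaining colour sees an inhomogeneous zero range measure, and the resulting conditional inequality is the one used in \cite{J2}. To our knowledge, a diffusive logarithmic Sobolev inequality for the coloured process itself has not been published.

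Colours are a special case of the processes with several species of Gro\ss kinsky and Spohn \cite{GS}, where the rate of each species depends on all the occupation numbers at the site. For these, Bernardin, Funaki and Sethuraman \cite[Lemma 2.2]{BFS} state a uniform spectral gap under a weak monotonicity condition, arguing by conditioning on all species but one. We shall see that conditional bounds are not enough. In Proposition \ref{ex1}, each species relaxes diffusively when the other is frozen, but the pair has no uniform diffusive spectral gap.

In this article we find the exact condition. The hydrodynamic equation formally associated with the process is
\[
\partial_t\rho_a=\Delta\varphi_a(\rho),
\]
where $\varphi_a(\rho)$ is the fugacity of species $a$ at the density vector $\rho$. Call it uniformly parabolic if the eigenvalues of $\partial\varphi/\partial\rho$ are bounded away from zero. For homogeneous Lipschitz rates of linear growth with product invariant measures, we show that uniform parabolicity is equivalent to the uniform bound $\LS\le CN^2$, and also to the uniform bound $\SG\le CN^2$.

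Sufficiency is a consequence of a statement which involves no geometry. We label the particles and prove that the entropy is at most a constant times the sum of its one-particle parts. This is an approximate tensorization in the sense of \cite{CMT}. It shows that on every graph the three constants in \eqref{three} are comparable to those of a single particle. In particular it gives the inequality for the coloured process, uniformly in the number of colours and without condition (E).

The method also applies when every particle has its own invariant measure. The equilibrium is then no longer a product measure conditioned on a bounded number of sums, and local limit theorems are not available. Here we assume that the discrete Jacobian of the rates has eigenvalues bounded away from zero. For one species this means that the increments of the rates are bounded below by a positive constant. We show by an example that (M) does not suffice.

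Our proof is a martingale decomposition in the spirit of Lu and Yau \cite{LY}, but it reveals particles rather than sites. The conditional measures which arise are the inhomogeneous measures of \cite{J1}. Revealing coordinates in random order is a standard step in the study of Glauber dynamics \cite{CLV}; see \cite{HT} for a recent version without bounded degrees. We also borrow the concavity argument of \cite{AJKPV} and the Bochner method of \cite{BCDP}. The latter was recently applied to ultra-log-concave measures in \cite{CW}. The main new estimate is Proposition \ref{rates}, which bounds all the covariance terms of the decomposition together by the entropy not yet revealed. The recursion then closes by Gronwall's lemma, so no small parameter and no two-block estimate is needed.

\section{Notation and Main Results}

We write $\nu[f]$ and $\nu[f;g]$ for the mean and the covariance, and
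\[
H(f|\nu)=\nu[f\log f]-\nu[f]\log\nu[f].
\]
If $\tau=f\nu$ is a probability measure, we also write $H(\tau|\nu)$ for this quantity. The entropy inequality is $\tau[F]\le H(\tau|\nu)+\log\nu[e^F]$. For $k\in\N^q$, where $\N=\{0,1,\dots\}$, we put $k!=\prod_a k_a!$ and $\varphi^k=\prod_a\varphi_a^{k_a}$. The unit vectors are $e_a$.

\bigskip
\noindent\textbf{Zero Range with Several Species.}
Let $\Lambda$ be a finite set of sites and let there be $q$ species. The occupation of $x$ is a vector $\eta(x)\in\N^q$. Species $a$ leaves $x$ at rate $c_x^a(\eta(x))$, where $c^a_x(k)=0$ if $k_a=0$. We always assume the compatibility condition of \cite{GS}, which gives product invariant measures:
\begin{equation}\tag{C}
c_x^a(k)\,c_x^b(k-e_a)=c_x^b(k)\,c_x^a(k-e_b)\qquad (k_a,k_b\ge1).
\end{equation}
We also assume that the rates are Lipschitz and grow linearly. After a change of the time unit, this reads
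\begin{equation}\tag{LG}
c_x^a(k)\ge k_a,\qquad |c_x^a(k+e_b)-c_x^a(k)|\le K\qquad\text{for all }x,a,b,k.
\end{equation}
On the cube $\Lambda=\{1,\dots,N\}^d$, the nearest neighbour process has generator
\begin{equation}\label{cube}
\sum_{a=1}^q\sum_{x\in\Lambda}\sum_{y\in\Lambda,\ y\sim x}c_x^a(\eta(x))\,[f(\eta^{a,x,y})-f(\eta)],
\end{equation}
where $\eta^{a,x,y}$ is obtained by moving one particle of species $a$ from $x$ to $y$. The number of particles of each species is fixed.

By (C), the product of the rates along an increasing path from $0$ to $k$ does not depend on the path. We denote it by $c_x(k)!$. The grand canonical marginals are
\[
\mu_{x,\varphi}(k)=\frac{\varphi^k}{c_x(k)!\,Z_x(\varphi)},\qquad \varphi\in[0,\infty)^q .
\]
Our main condition is that, for some finite $A$,
\begin{equation}\tag{P}
\mu_{x,\varphi}[k_a;k_a]\le A\,\varphi_a\qquad\text{for all }x,a,\varphi.
\end{equation}
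Let $\rho$ and $\Gamma$ be the mean and covariance matrix of $\mu_{x,\varphi}$, for $\varphi\in(0,\infty)^q$. The diffusion matrix is $\partial\varphi/\partial\rho=\diag(\varphi)\Gamma^{-1}$. Its inverse is similar to the positive definite matrix $(\Gamma_{ab}/\sqrt{\varphi_a\varphi_b})$, whose diagonal is what (P) bounds. Thus (P) is exactly uniform parabolicity.

\begin{thm}\label{main}
Let $d\ge1$, and suppose that the rates do not depend on the site and satisfy (C) and (LG). For the process \eqref{cube}, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition (P) holds.
\item[(b)] There is a constant $C$ such that $\SG\le CN^2$ for all $N\ge2$ and all particle numbers.
\item[(c)] There is a constant $C$ such that $\LS\le CN^2$ for all $N\ge2$ and all particle numbers.
\end{enumerate}
\end{thm}

\bigskip
\noindent\textbf{Labelled Particles.}
Now let $\Lambda$ be arbitrary, and label the particles $1,\dots,r$. Particle $i$ has species $a(i)$ and position $\omega_i$. It is given a probability measure $\pi_i$ on $\Lambda$ and a Markov generator $Q_i$ on the support of $\pi_i$, irreducible and reversible for $\pi_i$. The state space is the product of the supports. Put
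\[
w_x(k)=\frac{k!}{c_x(k)!},\qquad \gamma_x^a(k)=\frac{c_x^a(k)}{k_a}=\frac{w_x(k-e_a)}{w_x(k)},\qquad \gamma_i(\omega)=\gamma^{a(i)}_{\omega_i}(\eta(\omega_i)).
\]
With $Q_i$ acting on the coordinate $\omega_i$, the labelled process and its invariant measure are
\[
L=\sum_{i=1}^r\gamma_i\,Q_i,\qquad \nu(\omega)\ \propto\ W(\omega)\prod_{i=1}^r\pi_i(\omega_i),\qquad W=\prod_{x}w_x(\eta(x)).
\]
If every $Q_i$ is the simple random walk on the cube, then $\eta$ evolves according to \eqref{cube}.

We write $\pi_if$, $H_i(f)$ and $D_i(f,g)$ for the mean, entropy and Dirichlet form of $(\pi_i,Q_i)$ in the variable $\omega_i$, the other variables being fixed. The product $\gamma_iW$ is the weight of the configuration with particle $i$ deleted, so it does not depend on $\omega_i$. Hence $L$ is reversible for $\nu$, with Dirichlet form
\begin{equation}\label{dirichlet}
D(f,g)=\sum_i\nu[\gamma_i\,D_i(f,g)].
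\end{equation}

We need one more condition. For $k\ne0$ let
\[
J_{ab}=c_x^b(k)-c_x^b(k-e_a),
\]
where $a$ and $b$ range over the species present in $k$. By (C), the matrix $(c_x^a(k)J_{ab})$ is symmetric, so $J$ has real eigenvalues. We ask that they be at least one:
\begin{equation}\tag{J}
\sum_{a,b}c_x^a(k)J_{ab}\,v_av_b\ \ge\ \sum_a c_x^a(k)\,v_a^2\qquad\text{for all }x,k,v.
\end{equation}
Any other positive lower bound reduces to this one by a change of the time unit.

\begin{thm}\label{tensor}
Assume (C) and (LG), with rates which may depend on the site. Suppose that either
\begin{enumerate}
\item[(I)] condition (P) holds and $\pi_i$ depends only on the species of $i$; or
\item[(II)] condition (J) holds, the measures $\pi_1,\dots,\pi_r$ being arbitrary.
\end{enumerate}
Then there is a constant $C$, depending only on $q$, $K$ and, in case (I), $A$, such that
\begin{equation}\label{AT}
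H(f|\nu)\le C\sum_{i=1}^r\nu[H_i(f)]\qquad\text{for all }f\ge0.
\end{equation}
Consequently, if $C_*$ is any one of $\SG$, $\ED$ and $\LS$,
\begin{equation}\label{compare}
K^{-2}\max_iC_*(Q_i)\ \le\ C_*(L)\ \le\ C\max_iC_*(Q_i).
\end{equation}
\end{thm}

\bigskip
\noindent\textbf{Connection to Colours.}
Take one species, and divide the labels into any number of colours. The occupation numbers of the colours form the process of \cite{J1,J2}. Its functions are functions of $\omega$, so it inherits every upper bound for the labelled process.

\begin{cor}\label{colour}
Let the one-species rates $c_x$ be Lipschitz and satisfy (M), both uniformly in $x$. Suppose that $\inf_{x,\,k\ge1}c_x(k)/k>0$. Then the coloured nearest neighbour process on $\{1,\dots,N\}^d$ has $\LS\le CN^2$. The constant does not depend on $N$, on the number of colours, or on the number of particles of each colour.
\end{cor}

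The lower bound on $c_x(k)/k$ is also used throughout \cite{J1}. For homogeneous positive rates it follows from (M).

\begin{proof}
Choose the time unit so that (LG) holds. Simple random walk on the cube has $\LS=O(N^2)$ \cite{DS}, so it is enough to check (P). Let $k,k'$ be independent with law $\mu_{x,\varphi}$. Since $\mu_{x,\varphi}[k;c_x]=\varphi$, the mean of $(k-k')(c_x(k)-c_x(k'))$ is $2\varphi$. By the assumptions, this product is at least $\kappa(k-k')^2-C\,\mathbb I(k\neq k')$ for some $\kappa>0$. Finally, the probability that $k\ne k'$ is at most $2\mu_{x,\varphi}[k]\le2\varphi$.
\end{proof}

The next two results show that the hypotheses cannot be replaced by the more familiar ones.

\begin{prop}\label{ex1}
There are homogeneous rates for two species which satisfy (C) and (LG), are nondecreasing in both variables, and obey $c^a(k+e_a)-c^a(k)\ge1/6$, but for which (P) fails. For these rates, statement (b) of Theorem \ref{main} is false.
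\end{prop}

These rates satisfy the hypotheses of \cite[Lemma 2.2]{BFS}. That lemma, in the version cited, therefore needs a further assumption, and within our class of rates (P) is the right one. The example does not contradict the weaker condition (SG) assumed in \cite{BFS}, which concerns a fixed density.

\begin{prop}\label{ex2}
For every $\varepsilon>0$ there is a homogeneous one-species rate $c$ with the following properties. It satisfies (LG) and (M), it is linear for large $k$, and $c(k)\ge e^{-2\varepsilon}c(j)$ whenever $k\ge j$. Yet there are labelled systems with this rate, with $Q_if=\pi_if-f$ and each $\pi_i$ uniform on two sites, for which $\SG(L)$ grows exponentially in $r$.
\end{prop}

\section{Outline of Proof}\label{outline}

We state four estimates and deduce Theorem \ref{tensor} from them. They all hold under either hypothesis of that theorem. Until Section \ref{sharp}, $C$ denotes a constant depending only on $q$, $K$ and, in case (I), $A$. Its value may change from line to line.

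For $B\subset\{1,\dots,r\}$, let $\nu^B$ be $\nu$ conditioned on the positions $\omega_B$. The particles in $B$ are called \emph{pinned} and the others \emph{free}. All bounds below are uniform in $B$ and $\omega_B$. We write $B+i$ for $B\cup\{i\}$, and $\nu_i^B$ for the law of $\omega_i$ under $\nu^B$; the same notation is used for other measures. Let $\zeta(x)$ and $\xi(x)$ be the occupation vectors of the pinned and of the free particles, and put
\[
s_b(x)=\sum_{j\notin B,\ a(j)=b}\pi_j(x).
\]

\begin{prop}\label{variance}
Let $m_x\ge1$ and $u_{x,b}\ge0$. Suppose that the functions $\phi_x:\N^q\to\mathbb R$ satisfy
\begin{equation}\label{grad}
|\phi_x(j)-\phi_x(j-e_b)|\le\frac{u_{x,b}}{m_x+j_b}\qquad(j_b\ge1).
\end{equation}
Then $F=\sum_x\phi_x(\xi(x))$ satisfies
\[
\nu^B[F;F]\le C\sum_{x,b}\frac{u_{x,b}^2\,s_b(x)}{(m_x+s_b(x))^2}.
\]
\end{prop}

This is used to prove the next two bounds, in which $\tau$ is any law for the free particles.

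\begin{prop}\label{subadd}
$\displaystyle\sum_{i\notin B}H(\tau_i|\nu_i^B)\le C\,H(\tau|\nu^B).$
\end{prop}

\begin{prop}\label{rates}
$\displaystyle\sum_{i\in B}\big(\tau[\gamma_i]-\nu^B[\gamma_i]\big)^2\le C\,H(\tau|\nu^B).$
\end{prop}

The last estimate describes one step of the martingale decomposition.

\begin{lem}\label{step}
Let $\tau=f\nu$ be a probability measure with $f>0$, and let $i\notin B$. Then
\[
\tau\big[H(\tau_i^B|\nu_i^B)\big]\le C\,\nu[H_i(f)]+C\,\tau\Big[\big(\tau^{B+i}[\gamma_i]-\nu^{B+i}[\gamma_i]\big)^2\Big].
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{tensor}]
We may assume that $f>0$ and $\nu[f]=1$. Put $\tau=f\nu$ and $\mathcal I=\sum_i\nu[H_i(f)]$. Let $h_k$ be the average of $\tau[H(\tau^B|\nu^B)]$ over all sets $B$ which leave $k$ particles free. Then $h_0=0$ and $h_r=H(f|\nu)$.

By the chain rule, $h_k-h_{k-1}$ is the average of $\tau[H(\tau_i^B|\nu_i^B)]$ over such $B$ and over $i\notin B$. Proposition \ref{subadd} gives
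\begin{equation}\label{rec1}
h_k-h_{k-1}\le\frac{C_0}{k}\,h_k .
\end{equation}
In the same average, $B+i$ is a uniform set of size $r-k+1$ and $i$ is a uniform element of it. So Lemma \ref{step} and Proposition \ref{rates} give
\begin{equation}\label{rec2}
h_k-h_{k-1}\le\frac{C_0}{r}\,\mathcal I+\frac{C_0}{r-k+1}\,h_{k-1}.
\end{equation}

If $r<4C_0$, then \eqref{AT} follows by iterating \eqref{rec2}. Otherwise let $l=\lceil r/2\rceil$. For $k\le l$ we have $r-k+1\ge r/2$, so \eqref{rec2} yields $h_l\le C_0e^{2C_0}\mathcal I$. For $k>l$ we have $C_0/k\le 2C_0/r\le1/2$, so \eqref{rec1} yields $h_k\le e^{4C_0/r}h_{k-1}$. Hence $h_r\le e^{2C_0}h_l$, which proves \eqref{AT}.

The upper bounds in \eqref{compare} follow from \eqref{AT}, \eqref{dirichlet} and $\gamma_i\ge1$. For $\SG$ one first linearizes \eqref{AT} about $f=1$. For the lower bounds, take $f$ depending only on $\omega_i$. We have $\gamma_i\le K$ and $\nu_i\ge\pi_i/K$, by \eqref{gamma} and \eqref{oneparticle} below. So the Dirichlet form of $f$ is at most $K$ times its one-particle value, while the variance and the entropy are at least $K^{-1}$ times theirs.
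\end{proof}

\section{Preliminary Results}

\subsection{Rates and Occupation Numbers.}
We begin with the bounds
\begin{equation}\label{gamma}
1\le\gamma_x^a(k)\le K,\qquad |\gamma_x^a(k)-\gamma_x^a(k-e_b)|\le\frac{2K^2}{\max(k_a,k_b)},
\end{equation}
the second for $k\ge e_a+e_b$. The first is immediate from (LG). For the second we drop the index $x$. If $a=b$, it follows from
\[
k_a\{\gamma^a(k)-\gamma^a(k-e_a)\}=c^a(k)-c^a(k-e_a)-\gamma^a(k-e_a).
\]
If $a\ne b$, the difference is at most $K/k_a$ by (LG). It is also at most $K^2/k_b$, because (C) gives
\[
\gamma^b(k)\{\gamma^a(k)-\gamma^a(k-e_b)\}=\gamma^a(k)\{\gamma^b(k)-\gamma^b(k-e_a)\}.
\]

Given all other positions, the law of $\omega_i$ is proportional to $\pi_i/\gamma_i$. Therefore
\begin{equation}\label{oneparticle}
K^{-1}\pi_i(x)\le\nu(\omega_i=x\,|\,\omega_j,\ j\ne i)\le K\pi_i(x).
\end{equation}
By averaging, the same holds when fewer positions are given.

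We say that an $\N$-valued random variable $X$ has \emph{size} $s$ if
\begin{equation}\label{size}
E[X]\le Cs,\qquad E[X^2]\le C(s+s^2),\qquad E[z^X]\le e^{-(1-z)s/C}\quad(0\le z\le1).
\end{equation}
Integrating the last bound over $z$ gives
\begin{equation}\label{inverse}
E[(1+X)^{-1}]\le C/s.
\end{equation}
By \eqref{oneparticle} and successive conditioning, $\xi_b(x)$ has size $s_b(x)$ under $\nu^B$.

The grand canonical marginal in the presence of pinned particles $\zeta\in\N^q$ is
\[
\mu^\zeta_{x,\varphi}(j)\ \propto\ w_x(\zeta+j)\,\frac{\varphi^j}{j!}.
\]
For one species, this is the measure obtained in \cite{J1} by conditioning on a second colour. The law $p$ of $j_b$ satisfies $\varphi_b/K\le(l+1)p(l+1)/p(l)\le\varphi_b$ when $\varphi_b>0$. It therefore lies stochastically between the Poisson laws with means $\varphi_b/K$ and $\varphi_b$. So $j_b$ has size $\varphi_b$.

\begin{lem}\label{counts}
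\begin{enumerate}
\item Let $X$ have size $s$. Suppose that for some real $\bar s$ we have $E[e^{tX}]\le Ce^{t\bar s+Ct^2s}$ for all $|t|\le1$. Then $\Var X\le Cs$.
\item Let $X=(X_1,\dots,X_q)$, where $X_b$ has size $s_b$ and variance at most $Cs_b$. If $m\ge 1$ and $|\phi(j)-\phi(j-e_b)|\le u_b/(m+j_b)$ whenever $j_b\ge1$, then
\[
\Var\phi(X)\le C\sum_b\frac{u_b^2s_b}{(m+s_b)^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $s\le1$, use \eqref{size}. If $s>1$, take $t=\pm s^{-1/2}$ to bound $E[(X-\bar s)^2]/s$.

(2) Let $X'$ be an independent copy of $X$. Changing one coordinate at a time,
\[
|\phi(X)-\phi(X')|\le\sum_b u_bY_b,\qquad Y_b=\frac{|X_b-X_b'|}{m+\min(X_b,X'_b)}.
\]
By \eqref{size} with $z=1/2$, there is an $\epsilon\ge 1/C$ such that $P(X_b<\epsilon s_b)\le e^{-\epsilon s_b}$. We split according to whether the minimum is below $\epsilon s_b$, and get
\[
E[Y_b^2]\le\frac{2\Var X_b}{(m+\epsilon s_b)^2}+\frac{2e^{-\epsilon s_b}E[X_b^2]}{m^2}\le\frac{Cs_b}{(m+s_b)^2}.
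\]
In the last step we used $m+s_b\le m(1+s_b)$.
\end{proof}

\subsection{Local Limit Estimates.}
We need only the order of magnitude of certain point probabilities. It can be obtained without Fourier analysis, from a one-sided bound on second differences.

Let $I\subset\{1,\dots,q\}$, and let $\lambda_b\ge1/3$ for $b\in I$. A strictly positive law $P$ on $\N^I$ is called \emph{regular with parameter $\lambda$} if, for all $n$ and all $b\in I$,
\begin{gather}
\lambda_b/K\le(n_b+1)\,\frac{P(n+e_b)}{P(n)}\le\lambda_b,\label{R1}\\
P(n)\,P(n+2e_b)\ge e^{-C/(n_b+1)}\,P(n+e_b)^2.\label{R2}
\end{gather}

By \eqref{R1}, the mean of $n_b$ lies in $[\lambda_b/K,\lambda_b]$. Also, every integer vector $\bar n$ with positive entries is the mean of an exponential tilt of $P$. To see this, minimize $\theta\mapsto\sum_nP(n)e^{\theta\cdot(n-\bar n)}$, which is finite by \eqref{R1} and tends to infinity with $|\theta|$.

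\begin{lem}\label{LLT}
Let $P$ be regular with parameter $\lambda$, and put $V=\prod_{b\in I}\sqrt{\lambda_b}$.
\begin{enumerate}
\item We have $P(n)\le C/V$ for all $n$.
\item If the mean $\bar n$ of $P$ is an integer vector, and each $n_b$ has variance at most $C\lambda_b$, then $P(\bar n)\ge1/(CV)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n^*$ maximize $P$. By \eqref{R1}, $\lambda_b/K-1\le n_b^*\le\lambda_b$. We claim that for every $M$ there is a constant $C_M$ with
\begin{equation}\label{harnack}
P(n)\ge P(n^*)/C_M\qquad\text{whenever }|n_b-n_b^*|\le M\sqrt{\lambda_b}\text{ for all }b.
\end{equation}

We pass from $n^*$ to $n$ one coordinate at a time. Suppose that $n'_b=n_b^*$ and $P(n')\ge\epsilon P(n^*)$, and let $l=n_b-n_b^*$. If $\lambda_b$ is large in terms of $M$ and $K$, then $|l|\le n_b^*/2$ and $n_b^*\ge\lambda_b/2K$. Summing the second differences of $\log P$, we get from \eqref{R2}
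\[
P(n'+le_b)\,P(n'-le_b)\ge e^{-Cl^2/n_b^*}P(n')^2 .
\]
Since $P(n'-le_b)\le P(n^*)$, this gives $P(n'+le_b)\ge e^{-CM^2}\epsilon^2P(n^*)$. For the remaining values of $\lambda_b$, the move from $n'$ to $n'+le_b$ takes a bounded number of unit steps. By \eqref{R1}, each changes $P$ by a bounded factor. There are at most $q$ coordinates, so \eqref{harnack} follows.

The box in \eqref{harnack} with $M=1$ contains at least $V$ points. This proves (1).

Under the assumptions of (2), Chebyshev's inequality puts mass $1/2$ on a set of at most $CV$ points, so $P(n^*)\ge1/(CV)$. The box with $M=1$ then has mass at least $1/C$. By Chebyshev's inequality again, $|\bar n_b-n_b^*|\le C\sqrt{\lambda_b}$. Now \eqref{harnack} proves (2).
\end{proof}

\begin{lem}\label{total}
Let $G\subset\Lambda$, and let $\mu=\bigotimes_{x\in G}\mu^{\zeta(x)}_{x,\varphi(x)}$ with arbitrary $\zeta(x)$ and $\varphi(x)$. Put $\lambda=\sum_{x\in G}\varphi(x)$, and suppose that $\lambda_b\ge1/3$ for $b\in I$ and $\lambda_b=0$ for $b\notin I$. Then the law of $\sum_{x\in G}\xi(x)$ under $\mu$ is regular with parameter $\lambda$.
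\end{lem}

\begin{proof}
The law is proportional to $Z_n\lambda^n/n!$. Here $Z_n$ is the mean of $\prod_{x\in G}w_x(\eta(x))$ when, for each $b$, we add to $\zeta$ a further $n_b$ independent particles with law $p_b=\varphi_b(\cdot)/\lambda_b$. Let $\nu_n$ be the corresponding interacting measure. Fix $b$, and put
\[
h_x=1/\gamma^b_x(\eta(x)+e_b),\qquad h_x'=1/\gamma_x^b(\eta(x)+2e_b),\qquad \bar h=\sum_xp_b(x)h_x .
\]
Adding one or two particles gives
\[
\frac{Z_{n+e_b}}{Z_n}=\nu_n[\bar h],\qquad
\frac{Z_{n+2e_b}}{Z_n}=\nu_n[\bar h^2]+\sum_xp_b(x)^2\,\nu_n[h_x(h_x'-h_x)].
\]
The first ratio lies in $[1/K,1]$, which proves \eqref{R1}.

By \eqref{gamma}, $|h_x'-h_x|\le C/(1+\xi_b(x))$. Under $\nu_n$ the variable $\xi_b(x)$ has size $n_bp_b(x)$. So by \eqref{inverse}, the last sum is at least $-C/n_b$ when $n_b\ge1$. Since $\nu_n[\bar h^2]\ge\nu_n[\bar h]^2$, we obtain $Z_nZ_{n+2e_b}/Z_{n+e_b}^2\ge1-C/n_b$. This ratio is also at least $1/K$ for every $n$, and \eqref{R2} follows.
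\end{proof}

We can now show that (P) survives the conditioning on a second colour.

\begin{lem}\label{pinned}
If (P) holds, then $\mu^\zeta_{x,\varphi}[j_a;j_a]\le C\varphi_a$ for all $x$, $\zeta$, $\varphi$ and $a$.
\end{lem}

\begin{proof}
Let $I=\{b:\zeta_b\ge1\}$, which we may assume to be nonempty. For $\psi\in[0,\infty)^q$ with support $I$, consider the two-colour measure
\[
M_{\psi,\varphi}(n,j)=\frac{w_x(n+j)}{Z_x(\psi+\varphi)}\,\frac{\psi^n}{n!}\,\frac{\varphi^j}{j!}.
\]
Conditioned on $n=\zeta$, it is $\mu^\zeta_{x,\varphi}$. It is obtained by colouring the particles of $\mu_{x,\psi+\varphi}$ independently. Hence, by (P), the variances of $n_b$ and $j_a$ are at most $(A+1)\psi_b$ and $(A+1)\varphi_a$.

For fixed $j$, the function $n\mapsto M_{\psi,\varphi}(n,j)$ satisfies \eqref{R1} and \eqref{R2} with $\lambda=\psi$, unless it vanishes identically. This follows from \eqref{gamma}. Both inequalities are preserved on summing over $j$, the second by the Cauchy--Schwarz inequality. Choose $\psi$ so that $n$ has mean $\zeta$. Then $\psi_b\ge\zeta_b\ge1$ for $b\in I$. So the law of $n$ is regular with parameter $\psi$, and it remains so if $\varphi$ is changed.

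Let $\varphi^t$ be $\varphi$ with its $a$-th coordinate multiplied by $e^t$. By the two parts of Lemma \ref{LLT},
\begin{equation}\label{tilt}
\mu^\zeta_{x,\varphi}[e^{tj_a}]=M_{\psi,\varphi}[e^{tj_a}]\ \frac{M_{\psi,\varphi^t}(n=\zeta)}{M_{\psi,\varphi}(n=\zeta)}\le C\,M_{\psi,\varphi}[e^{tj_a}].
\end{equation}
The second derivative of $\log M_{\psi,\varphi}[e^{tj_a}]$ is the variance of $j_a$ under $M_{\psi,\varphi^t}$, which is at most $e(A+1)\varphi_a$ for $|t|\le1$. Lemma \ref{counts}(1) completes the proof.
\end{proof}

\section{Bounds on the Variance}

\subsection{Proof of Proposition \ref{variance} in Case (I).}
Write $\pi^b$ for the common measure of species $b$. Let $n_b$ be the number of free particles of this species, and let $I=\{b:n_b\ge1\}$. Take
\[
\mu=\bigotimes_{x\in\Lambda}\mu^{\zeta(x)}_{x,\varphi(x)},\qquad \varphi_b(x)=\lambda_b\pi^b(x)\ \text{ for }b\in I,
\]
with $\varphi_b=0$ for $b\notin I$. Put $R=\sum_x\xi(x)$. The law of $\xi$ under $\nu^B$ is $\mu(\cdot\,|R=n)$.

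Choose $\lambda$ so that $\mu[R]=n$. Then $n_b\le\lambda_b\le Kn_b$, and hence $s_b(x)\le\varphi_b(x)\le Ks_b(x)$. By Lemma \ref{pinned}, $\mu[R_b;R_b]\le C\lambda_b$. Lemmas \ref{total} and \ref{LLT} now give
\begin{equation}\label{lower}
\mu(R=n)\ge\frac1{CV},\qquad V=\prod_{b\in I}\sqrt{\lambda_b}.
\end{equation}

Give the site $x$ the mass $\sum_{b\in I}\pi^b(x)$. We partition $\Lambda$ into at most $4q+1$ blocks, each of which is a single site or has mass at most $1/2$. To do so, isolate the sites of mass above $1/4$, and group the others greedily into blocks of mass in $(1/4,1/2]$, with possibly one lighter block left over. By the Cauchy--Schwarz inequality, it is enough to treat $F_G=\sum_{x\in G}\phi_x(\xi(x))$ for one block $G$.

\medskip
\noindent\textbf{Blocks of mass at most $1/2$.}
We compare the two ensembles, as in \cite{DPP,J1}. The total fugacity of species $b$ outside $G$ is at least $\lambda_b/2$. By Lemmas \ref{total} and \ref{LLT}, the total occupation outside $G$ takes any given value with $\mu$-probability at most $C/V$. Together with \eqref{lower}, this shows that the law of $(\xi(x))_{x\in G}$ under $\nu^B$ has density at most $C$ with respect to its law under $\mu$. Therefore
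\[
\nu^B[F_G;F_G]\le C\mu[F_G;F_G]=C\sum_{x\in G}\mu[\phi_x;\phi_x].
\]
Lemma \ref{pinned} and Lemma \ref{counts}(2) bound each term as required.

\medskip
\noindent\textbf{Single sites.}
Let $G=\{x\}$ and $b\in I$. For $|t|\le1$, let $\mu^t$ be $\mu$ with $\varphi_b(x)$ multiplied by $e^t$. Each total fugacity is divided by at most $e$, so $\mu^t(R=n)\le C/V$. As in \eqref{tilt},
\[
\nu^B[e^{t\xi_b(x)}]=\mu[e^{t\xi_b(x)}]\,\frac{\mu^t(R=n)}{\mu(R=n)}\le C\mu[e^{t\xi_b(x)}].
\]
By Lemma \ref{pinned}, the logarithm of the last expectation has second derivative at most $Cs_b(x)$. So Lemma \ref{counts}(1) shows that $\xi_b(x)$ has variance at most $Cs_b(x)$ under $\nu^B$. Lemma \ref{counts}(2) finishes the proof.\qed

\subsection{A Spectral Gap, and Case (II).}

\begin{prop}\label{gap}
Assume (C), (LG) and (J), and let the $\pi_i$ be arbitrary. Then
\[
\nu[f;f]\le\sum_i\nu[\gamma_i\,(f-\pi_if)^2].
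\]
In particular, $\SG(L)\le\max_i\SG(Q_i)$.
\end{prop}

\begin{proof}
Put $g_i=f-\pi_if$ and $L_0f=-\sum_i\gamma_ig_i$. The generator $L_0$ is irreducible and reversible, and its Dirichlet form is the right hand side above. By the spectral theorem it suffices to prove
\begin{equation}\label{bochner}
\nu[(L_0f)^2]\ge\sum_i\nu[\gamma_ig_i^2].
\end{equation}

For $i\ne j$, let $\gamma_j^{(i)}$ be the value of $\gamma_j$ after particle $i$ is deleted. Set $\gamma_i^{(i)}=0$. For $i\neq j$, the product $\gamma_i\gamma_j^{(i)}W$ is the weight of the configuration with both particles deleted, so it depends on neither $\omega_i$ nor $\omega_j$. Since $\pi_i$ and $\pi_j$ are commuting orthogonal projections,
\[
\pi_i\pi_j[g_ig_j]=\pi_i\pi_j\big[\{(1-\pi_i)(1-\pi_j)f\}^2\big]\ge0 .
\]
Thus $\nu[\gamma_i\gamma_j^{(i)}g_ig_j]\ge0$, and
\[
\nu[(L_0f)^2]\ge\nu\Big[\sum_{i,j}\gamma_i\big(\gamma_j-\gamma_j^{(i)}\big)g_ig_j\Big].
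\]

Only pairs of particles at the same site contribute. Consider a site with occupation $k$, and let $v_a$ be the average of $g_i$ over its particles of species $a$. The contribution of this site equals
\[
\sum_{a,b}c^a(k)J_{ab}\,v_av_b+\sum_{a:\,k_a\ge2}\gamma^a(k)\,\gamma^a(k-e_a)\sum_{i:\,a(i)=a}(g_i-v_a)^2,
\]
where $i$ runs over the particles at the site. By (J) and $\gamma^a\ge1$, this is at least the sum of $\gamma_ig_i^2$ over these particles. This proves \eqref{bochner}.
\end{proof}

Pinning a particle amounts to replacing $\pi_i$ by a point mass, so the proposition applies to $\nu^B$. Since $\gamma_iW$ does not depend on $\omega_i$, the $i$-th term can only increase if $\pi_if$ is replaced by another function $f_i$ which does not depend on $\omega_i$. In case (II) we therefore have
\begin{equation}\label{ES}
\nu^B[f;f]\le K\sum_{i\notin B}\nu^B[(f-f_i)^2].
\end{equation}

\begin{proof}[Proof of Proposition \ref{variance} in case (II)]
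Apply \eqref{ES} to $F$, taking for $f_i$ the value of $F$ after deleting particle $i$. By \eqref{grad},
\[
\nu^B[F;F]\le K\sum_{x,b}u_{x,b}^2\ \nu^B\Big[\frac{\xi_b(x)}{(m_x+\xi_b(x))^2}\Big].
\]
Write $s=s_b(x)$. By \eqref{size} and \eqref{inverse}, the last expectation is at most $C\min(s/m_x^2,1/s)$, and this is at most $4Cs/(m_x+s)^2$.
\end{proof}

\section{From Variance to Entropy}

\subsection{Proof of Proposition \ref{subadd}.}
By continuity we may assume that $\tau$ has full support.

\medskip
\noindent\textbf{Case (II).}
By \eqref{ES}, for any functions $v_i$ on $\Lambda$,
\begin{equation}\label{linear}
\Var_{\nu^B}\Big[\sum_{i\notin B}v_i(\omega_i)\Big]\le C_1\sum_{i\notin B}\nu^B[v_i(\omega_i)^2].
\end{equation}
Following \cite{AJKPV}, put $\epsilon=1/C_1$ and define, for positive functions $g_i$,
\[
\Phi(g)=\log\nu^B\Big[\prod_{i\notin B}g_i(\omega_i)^\epsilon\Big].
\]
Let $\nu'$ be the measure $\nu^B$ tilted by this product. The second derivative of $\Phi$ in the direction $(g_iv_i)_i$ is
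\[
\epsilon^2\Var_{\nu'}\Big[\sum_iv_i(\omega_i)\Big]-\epsilon\sum_i\nu'[v_i(\omega_i)^2].
\]
The measure $\nu'$ has the same form as $\nu^B$, with $\pi_i$ replaced by a multiple of $g_i^\epsilon\pi_i$. So it satisfies \eqref{linear}, and $\Phi$ is concave.

Comparing with the tangent at $g=1$ gives $\Phi(g)\le\epsilon\sum_i(\nu_i^B[g_i]-1)$. For $g_i=\tau_i/\nu_i^B$ the right hand side vanishes. The entropy inequality then yields $\epsilon\sum_iH(\tau_i|\nu_i^B)\le H(\tau|\nu^B)$.

\medskip
\noindent\textbf{Case (I).}
It is enough to treat the set $S$ of free particles of one species $b$. Let $n=|S|\ge1$. Given a function $v$ on $\Lambda$, apply Proposition \ref{variance} with $m_x=m$ and
\[
\phi_x(j)=v(x)\sum_{l=1}^{j_b}\frac m{m+l},
\]
and let $m\to\infty$. In view of \eqref{oneparticle}, this proves \eqref{linear} when $v_i=v$ for $i\in S$ and $v_i=0$ otherwise.

We repeat the argument of case (II) with $g_i=g$ for $i\in S$ and $g_i=1$ otherwise. Such tilts stay within case (I). Let $\bar\nu$ be the common value of the $\nu_i^B$, $i\in S$, and put $\bar\tau=n^{-1}\sum_{i\in S}\tau_i$. The choice $g=\bar\tau/\bar\nu$ gives $nH(\bar\tau|\bar\nu)\le C_1H(\tau|\nu^B)$. Since
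\[
\sum_{i\in S}H(\tau_i|\bar\nu)=nH(\bar\tau|\bar\nu)+\sum_{i\in S}H(\tau_i|\bar\tau),
\]
it remains to bound the last sum.

We use the following inequality of Carlen, Lieb and Loss \cite{CLL}. If $\sigma$ is a uniform permutation of $\{1,\dots,n\}$ and $f_i\ge0$, then
\[
E\prod_if_i(\sigma(i))\le\prod_i\big(E f_i(\sigma(i))^2\big)^{1/2}.
\]
Consider any other law on permutations, and take for $f_i^2$ the density of its $i$-th marginal. The entropy inequality shows that the relative entropies of the marginals add up to at most twice the relative entropy of the law.

Under $\nu^B$, given $\xi_b=(\xi_b(x))_x$, the positions $\omega_S$ are a uniformly permuted fixed list. Lift the law of $\omega_S$ under $\tau(\cdot|\xi_b)$ to permutations, keeping its density. Since relative entropy decreases under maps,
\[
\sum_{i\in S}H\big(\tau_i(\cdot|\xi_b)\,\big|\,\xi_b/n\big)\le2H\big(\tau(\cdot|\xi_b)\,\big|\,\nu^B(\cdot|\xi_b)\big).
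\]
Now average under $\tau$. We have $\tau[\xi_b/n]=\bar\tau$. Joint convexity on the left and the chain rule on the right give $\sum_{i\in S}H(\tau_i|\bar\tau)\le2H(\tau|\nu^B)$.\qed

\medskip
Linearizing Proposition \ref{subadd} about $\tau=\nu^B$, we obtain in both cases, for every $F$,
\begin{equation}\label{SI}
\sum_{j\notin B}\Var_{\nu^B}\big[\nu^{B+j}[F]\big]\le C\,\nu^B[F;F].
\end{equation}

\subsection{Proof of Proposition \ref{rates}.}
It is enough to treat the set $B_a$ of pinned particles of one species $a$. For numbers $|t_i|\le1$, let $F=\sum_{i\in B_a}t_i\gamma_i$. We shall prove that
\begin{equation}\label{laplace}
\log\nu^B[e^F]-\nu^B[F]\le C_2\sum_{i\in B_a}t_i^2.
\end{equation}
This implies the proposition. Indeed, put $d_i=\tau[\gamma_i]-\nu^B[\gamma_i]$, so that $|d_i|\le K$. Take $t_i=\epsilon d_i$ with $\epsilon=\min(1/K,1/2C_2)$. The entropy inequality then gives $\frac\epsilon2\sum_id_i^2\le H(\tau|\nu^B)$.

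\medskip
\noindent\textbf{Step 1: the variance after further pinning.}
Let $m_x$ be the number of particles of $B_a$ at $x$, and let $T_x$ be the sum of their $t_i^2$. Sites with $m_x=0$ do not contribute to $F$ and are omitted from the sums below. The numbers $m_x$ and $T_x$ are kept fixed from now on.

Let $B'\supset B$, and let $\xi$ and $s_b(x)$ now refer to the particles outside $B'$. Given $\omega_{B'}$, we have $F=\sum_x\phi_x(\xi(x))$. By \eqref{gamma}, the bound \eqref{grad} holds with
\[
u_{x,b}=4K^2\sum_{i\in B_a,\ \omega_i=x}|t_i|\ \le\ 4K^2\min\big(m_x,\sqrt{m_xT_x}\big).
\]
So Proposition \ref{variance} gives
\begin{equation}\label{eps}
\nu^{B'}[F;F]\le C\sum_{j\notin B'}\epsilon_j,\qquad \epsilon_j=\sum_x\frac{T_x\,m_x\,\pi_j(x)}{(m_x+s_{a(j)}(x))^2}.
\end{equation}
Define
\[
U(B')=\sum_{x,b}T_x\,\frac{s_b(x)}{m_x+s_b(x)}\ \le\ q\sum_{i\in B_a}t_i^2 .
\]
This quantity does not depend on the positions of the particles in $B'\setminus B$. Pinning $j$ lowers $s_{a(j)}(x)$ by $\pi_j(x)$, and therefore
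\begin{equation}\label{drop}
U(B')-U(B'+j)\ge\epsilon_j .
\end{equation}

\medskip
\noindent\textbf{Step 2: pinning one more particle.}
Put $\mathcal R(B')=\log\nu^{B'}[e^F]-\nu^{B'}[F]$. For $j\notin B'$, let $p=\nu_j^{B'}$ and define two functions of $\omega_j$:
\[
G_j=\nu^{B'+j}[F]-\nu^{B'}[F],\qquad g=\frac{\nu^{B'+j}[e^F]}{\nu^{B'}[e^F]}.
\]
Then $p[G_j]=0$, $p[g]=1$, and
\[
\mathcal R(B')=\mathcal R(B'+j)+G_j-\log g.
\]

The measure $gp$ is the law of $\omega_j$ under $\nu^{B'}$ tilted by $e^F$. Moving particle $j$ changes $F$ by at most $8K^2$. So \eqref{oneparticle} gives $gp\le Ke^{8K^2}\pi_j$, and hence $g\le M:=K^2e^{8K^2}$. It follows that $p[g\log g]\ge p[(g-1)^2]/2M$. Integrating the last display against $gp$, we find
\begin{align}
\mathcal R(B')&\le\max_{\omega_j}\mathcal R(B'+j)+p[(g-1)G_j]-\frac1{2M}\,p[(g-1)^2]\notag\\
&\le\max_{\omega_j}\mathcal R(B'+j)+\frac M2\,p[G_j^2].\label{onemore}
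\end{align}

\medskip
\noindent\textbf{Step 3: induction.}
By \eqref{SI} and \eqref{eps}, we have $\sum_{j\notin B'}\nu^{B'}[G_j^2]\le C_3\sum_{j\notin B'}\epsilon_j$. Unless all particles are pinned, there is therefore a free particle $j$ with $\nu^{B'}[G_j^2]\le C_3\epsilon_j$. We use this particle in \eqref{onemore}.

When all particles are pinned, $\mathcal R=U=0$. By \eqref{drop} and induction on the number of free particles,
\[
\mathcal R(B')\le\tfrac12MC_3\,U(B')
\]
for every $B'\supset B$ and all positions of the particles in $B'\setminus B$. Taking $B'=B$ proves \eqref{laplace}.\qed

\subsection{Proof of Lemma \ref{step}.}
Let $\Psi(u,t)=u\log(u/t)-u+t$. For any probability measure $p$ we have $H(g|p)=\min_{t>0}p[\Psi(g,t)]$. We first show that
\begin{equation}\label{psi}
\Psi(u,t)\le C\Psi(\tilde u,t)+C(\sqrt u-\sqrt{\tilde u})^2\qquad\text{if }K^{-1}\le u/\tilde u\le K .
\end{equation}
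The function $\Psi(u,t)$ is comparable to $(\sqrt u-\sqrt t)^2\log(e+u/t)$, with absolute constants. If $\tilde u\le4t$, the logarithm is bounded, and \eqref{psi} follows from the triangle inequality. If $\tilde u>4t$, then $\Psi(u,t)\le C\tilde u\log(e+\tilde u/t)\le C\Psi(\tilde u,t)$.

Fix $\omega_B$ and put $f^B=f/\nu^B[f]$. Consider the following functions of $\omega_i$:
\[
g=\nu^{B+i}[f^B]=\frac{\tau_i^B}{\nu_i^B},\qquad \alpha=\tau^{B+i}[\gamma_i],\qquad\beta=\nu^{B+i}[\gamma_i],\qquad \tilde g=\frac{\alpha}{\beta}\,g .
\]
Both $\alpha$ and $\beta$ lie in $[1,K]$, so $(\sqrt g-\sqrt{\tilde g})^2\le g(\alpha-\beta)^2$. We apply \eqref{psi} with $t=\pi_i[\tilde g]$ and use $\nu_i^B\le K\pi_i$. This gives
\begin{equation}\label{split}
H(\tau_i^B|\nu_i^B)\le C\,H(\tilde g|\pi_i)+C\,\tau_i^B[(\alpha-\beta)^2].
\end{equation}

Let $\hat\nu$ be the law of the other free particles in the system from which $i$ has been deleted. Its weight is $\gamma_iW$, so it does not depend on $\omega_i$, and
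\[
\tilde g(\omega_i)=\frac{\nu^{B+i}[\gamma_if^B]}{\nu^{B+i}[\gamma_i]}=\hat\nu[f^B(\omega_i,\cdot\,)].
\]
By convexity of the entropy,
\[
H(\tilde g|\pi_i)\le\hat\nu[H_i(f^B)]=\frac{\nu^B[\gamma_iH_i(f^B)]}{\nu^B[\gamma_i]}\le K\,\frac{\nu^B[H_i(f)]}{\nu^B[f]}.
\]
Insert this in \eqref{split} and average over $\omega_B$ under $\tau$. Since $\omega_B$ has density $\nu^B[f]$ with respect to its law under $\nu$, the lemma follows.\qed

\medskip
This completes the proof of Theorem \ref{tensor}.

\section{Necessity of the Assumptions}\label{sharp}

\subsection{Proof of Theorem \ref{main}.}
Case (I) of Theorem \ref{tensor}, with the bound $\LS=O(N^2)$ for one random walk, shows that (a) implies (c). It is standard that (c) implies (b).

Assume (b). Fix $\varphi\in(0,\infty)^q$, and let $\rho$ be the mean of the marginal $\mu_\varphi$. Put $r_b=\lfloor|\Lambda|\rho_b\rfloor$ particles of species $b$ in the cube. Let $u$ be a first nonconstant eigenfunction of the random walk. Its sum is zero, and its eigenvalue is at most $10N^{-2}$ in absolute value.

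Take $f=\sum_xu(x)\eta_a(x)$. The variables $\eta(x)$ are exchangeable under $\nu$ and have a fixed sum. Hence, for any site $y$,
\[
\nu[f;f]=\frac{|\Lambda|}{|\Lambda|-1}\,\nu[\eta_a(y);\eta_a(y)]\sum_xu(x)^2,\qquad
D(f)\le\frac{10}{N^2}\,\nu[c^a(\eta(y))]\sum_xu(x)^2 .
\]
Moreover $\nu[c^a(\eta(y))]\le K\rho_a\le K\varphi_a$. So (b) gives $\nu[\eta_a(y);\eta_a(y)]\le10CK\varphi_a$.

If $S_l$ is the sum of $l$ independent vectors with law $\mu_\varphi$, and $\mathbf r=(r_b)_b$, then
\[
\nu(\eta(y)=k)=\mu_\varphi(k)\,\frac{P(S_{|\Lambda|-1}=\mathbf r-k)}{P(S_{|\Lambda|}=\mathbf r)}.
\]
By the classical local limit theorem on $\mathbb Z^q$, the ratio tends to one as $N\to\infty$. Fatou's lemma now gives $\mu_\varphi[k_a;k_a]\le10CK\varphi_a$. This extends to all $\varphi\in[0,\infty)^q$ by continuity, and (P) follows.\qed

\medskip
Note that (b) was needed only along a sequence of side lengths tending to infinity.

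\subsection{Proof of Proposition \ref{ex1}.}
Let $\beta=5/2$ and $n=k_1+k_2$, and take
\[
w(k)=\exp\Big\{-\frac{\beta k_1k_2}{n+1}\Big\}.
\]
The corresponding rates satisfy (C). They are
\[
c^1(k)=k_1\exp\Big\{\frac{\beta\,k_2(k_2+1)}{n(n+1)}\Big\},\qquad c^2(k_1,k_2)=c^1(k_2,k_1).
\]
Differentiation shows that (LG) holds and that $c^1$ is nondecreasing in $k_2$.

If $k_2=0$, then $c^1=k_1$. If $k_2\ge1$, regard $k_1$ as a real variable and put $z=(k_2+\frac12)/(n+\frac12)$. The derivative of $c^1$ in $k_1$ is the exponential factor times $1-\beta Y$, where
\[
Y=\frac{k_1k_2(k_2+1)(2n+1)}{n^2(n+1)^2}\le2z^2(1-z)\,\frac{(n+\frac12)^2}{n(n+1)}\le\frac8{27}\cdot\frac98=\frac13 .
\]
So the increments in $k_1$ are at least $1/6$.

Now take $\varphi=(t,t)$. Given $n$, the law of $k_1$ is of Curie--Weiss type. With $p=k_1/n$, it is proportional to
\[
\binom n{k_1}w(k)=\exp\big\{n\,\chi(p)+O(\log n)\big\},
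\]
where $\chi(p)=-p\log p-(1-p)\log(1-p)-\beta p(1-p)$. Since $\chi''(1/2)=2\beta-4>0$, the maximum of $\chi$ is not attained at $1/2$. A neighbourhood of $p=1/2$ therefore has exponentially small probability. Hence $\mu_\varphi[(k_1-k_2)^2|n]\ge\kappa n^2$ for some $\kappa>0$ and all $n$.

The mean of $n$ is at least $2t/K$, and $k_1-k_2$ has mean zero. So the variance of $k_1-k_2$ is at least of order $t^2$, whereas (P) would bound it by $4At$.\qed

\subsection{Proof of Proposition \ref{ex2}.}
Take a sequence of $3$-regular bipartite expanders \cite{MSS}, with $N$ vertices on each side. Let $\ell$ be a large multiple of $6$, and replace each edge by $\ell/3$ parallel edges. There is a $\kappa>0$, independent of $N$ and $\ell$, such that every function $z$ on the vertices, with average $\bar z$, satisfies
\begin{equation}\label{expand}
\sum_{\text{edges }xy}(z_x-z_y)^2\ge\kappa\ell\sum_x(z_x-\bar z)^2 .
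\end{equation}
The sites are the vertices. There is one particle for each of the $r=\ell N$ edges, and $\pi_i$ is uniform on the ends of edge $i$.

We may assume that $\varepsilon\le\min(\kappa,1)/4$. Define
\[
c(k)=2\ell\,e^{-\varepsilon(2k-1)/\ell}\quad(1\le k\le\ell),\qquad c(k)=2k\quad(k>\ell).
\]
This rate has the stated properties. No site holds more than $\ell$ particles, so the probability of an occupation profile $\eta$ is proportional to
\[
\Pi(\eta)=\mathcal N(\eta)\prod_x\eta(x)!\ e^{\varepsilon\eta(x)^2/\ell},
\]
where $\mathcal N(\eta)$ is the number of configurations with this profile. The two profiles with all particles on one side have $\Pi\ge\Pi_0:=(\ell/e)^re^{\varepsilon r}$.

Call $\eta$ \emph{balanced} if it has $r/2$ particles on each side. For such a profile, put $z_x=\eta(x)/\ell$ on the left side and $z_y=1-\eta(y)/\ell$ on the right side. Then $\bar z=1/2$. Writing edges with their left end first, we also have $\sum_{xy}(z_x-z_y)=0$. By expanding the product over edges, and then using $1+t\le e^{t-t^2/4}$ for $|t|\le1$, we get
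\[
\mathcal N(\eta)\prod_x\eta(x)^{\eta(x)}\le\prod_{xy}\big(\eta(x)+\eta(y)\big)\le\ell^r\exp\Big\{-\frac14\sum_{xy}(z_x-z_y)^2\Big\}.
\]
Also, $k!\le3\sqrt\ell\,(k/e)^k$ for $k\le\ell$, and $\sum_x\eta(x)^2/\ell=r-\ell\sum_xz_x(1-z_x)$. Together with \eqref{expand}, these give
\[
\frac{\Pi(\eta)}{\Pi_0}\le(9\ell)^N\exp\Big\{-\varepsilon\ell\sum_x\big[(z_x-\tfrac12)^2+z_x(1-z_x)\big]\Big\}=(9\ell)^Ne^{-\varepsilon\ell N/2}.
\]

There are at most $(\ell+1)^{2N}$ profiles. Fix $\ell$ so large that $9\ell(\ell+1)^2e^{-\varepsilon\ell/2}\le e^{-1}$. Then $\nu(\text{balanced})\le e^{-N}p$, where $p$ is the common probability of the two one-sided profiles.

Let $f$ be the indicator that more than $r/2$ particles are on the left. Then $\nu[f;f]\ge p/2$. Every jump which increases $f$ starts from a balanced configuration, and the total jump rate is at most $\ell r$. So $D(f)\le\ell r\,e^{-N}p$, and
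\[
\SG(L)\ge\frac{e^{r/\ell}}{2\ell r}.
\]
This completes the proof.\qed

\begin{thebibliography}{AJKPV}

\bibitem[AJKPV]{AJKPV} Anari N., Jain V., Koehler F., Pham H.T., Vuong T.-D.; Entropic independence: optimal mixing of down-up random walks. Proceedings of the 54th ACM Symposium on Theory of Computing, (2022).

\bibitem[BFS]{BFS} Bernardin C., Funaki T., Sethuraman S.; Derivation of coupled KPZ-Burgers equation from multi-species zero-range processes. arXiv:1908.07863, version of August 2019.

\bibitem[BCDP]{BCDP} Boudou A.-S., Caputo P., Dai Pra P., Posta G.; Spectral gap estimates for interacting particle systems via a Bochner-type identity. Journal of Functional Analysis {\bf 232}, 222--258, (2006).

\bibitem[CMT]{CMT} Caputo P., Menz G., Tetali P.; Approximate tensorization of entropy at high temperature. Annales de la Facult\'e des Sciences de Toulouse {\bf 24}, 691--716, (2015).

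\bibitem[CP]{CP} Caputo P., Posta G.; Entropy dissipation estimates in a zero-range dynamics. Probability Theory and Related Fields {\bf 139}, 65--87, (2007).

\bibitem[CLL]{CLL} Carlen E., Lieb E.H., Loss M.; An inequality of Hadamard type for permanents. Methods and Applications of Analysis {\bf 13}, 1--17, (2006).

\bibitem[CLV]{CLV} Chen Z., Liu K., Vigoda E.; Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. Proceedings of the 53rd ACM Symposium on Theory of Computing, (2021).

\bibitem[CW]{CW} Chen Z., Wang S.; High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

\bibitem[DPP]{DPP} Dai Pra P., Posta G.; Logarithmic Sobolev inequality for zero-range dynamics. Annals of Probability {\bf 33}, 2355--2401, (2005).

\bibitem[DS]{DS} Diaconis P., Saloff-Coste L.; Logarithmic Sobolev inequalities for finite Markov chains. Annals of Applied Probability {\bf 6}, 695--750, (1996).

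\bibitem[GS]{GS} Gro\ss kinsky S., Spohn H.; Stationary measures and hydrodynamics of zero range processes with several species of particles. Bulletin of the Brazilian Mathematical Society {\bf 34}, 489--507, (2003).

\bibitem[HT]{HT} Halld\'orsson M.M., Trehan C.; Entropy tensorisation from random restrictions: one influence criterion for colourings and mutual choices. arXiv:2612.48223.

\bibitem[HS1]{HS1} Hermon J., Salez J.; A version of Aldous' spectral-gap conjecture for the zero range process. Annals of Applied Probability {\bf 29}, (2019).

\bibitem[HS2]{HS2} Hermon J., Salez J.; Entropy dissipation estimates for inhomogeneous zero-range processes. Annals of Applied Probability {\bf 31}, (2021).

\bibitem[J1]{J1} Jankowski H.; Logarithmic Sobolev inequality for the inhomogeneous zero range process. arXiv:math/0606778.

\bibitem[J2]{J2} Jankowski H.; Nonequilibrium density fluctuations for the zero range process with colour. arXiv:math/0607505.

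\bibitem[LSV]{LSV} Landim C., Sethuraman S., Varadhan S.R.S.; Spectral gap for zero-range dynamics. Annals of Probability {\bf 24}, 1871--1902, (1996).

\bibitem[LY]{LY} Lu S.L., Yau H.T.; Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. Communications in Mathematical Physics {\bf 156}, 399--433, (1993).

\bibitem[MSS]{MSS} Marcus A., Spielman D., Srivastava N.; Interlacing families I: bipartite Ramanujan graphs of all degrees. Annals of Mathematics {\bf 182}, 307--325, (2015).

\bibitem[STY]{STY} Salez J., Tikhomirov K., Youssef P.; Upgrading MLSI to LSI for reversible Markov chains. arXiv:2212.06028.

\end{thebibliography}
\end{document}
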